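# UNIVERSAL DECENTRALIZED ESTIMATION IN SUBQUADRATIC TIME IN AN ANONYMOUS SENSOR NETWORK WITH OBLIVIOUSLY CHANGING TOPOLOGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how long $K$ anonymous, synchronous sensors need to reach centralized estimation accuracy when their links change in every round. The graphs are undirected, connected and fixed before the sensors toss their coins, but are otherwise arbitrary. With short messages, the best previous bounds known to us are quadratic in $K$, up to logarithms. We show that the problem is subquadratic. Suppose the sensors know a bound $N\ge K$. If each sensor broadcasts one bit per round and can count the zeros and ones it hears, then $O(K^{5/3}\log^3N)$ rounds suffice. If each round allows four broadcasts of $O(\log N)$ bits, then $O(K^{5/4}\log^2N)$ rounds suffice. Both schemes give every sensor the exact sum of $O(\log N)$-bit inputs with high probability, and in particular the exact network size. For bounded data they yield universal estimators whose mean squared error (MSE) essentially equals that of the best linear unbiased estimator (BLUE).

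## 1. INTRODUCTION

Luo and Xiao [1] (see also [2]) proposed a decentralized estimation scheme (DES) for ad hoc networks that is universal, identical at all sensors, and insensitive to topology changes. Each sensor produces one bit. These bits are forwarded with identifying headers, and a sensor that has received all $K$ of them attains an MSE of order $1/K$. Eventual delivery is an assumption of their theorem. We ask how long it takes to reach this accuracy when the bandwidth constraint applies to all traffic and the topology never settles.

The three standard approaches all take essentially quadratic time.

- *Forwarding.* Delivering all messages takes $O(K^2)$ rounds with identifiers and logarithmic packets [3]. Network coding saves a logarithmic factor [4].
- *Sketching.* Duplicate-insensitive sketches count approximately in nearly linear time [3]. Their cost grows as the inverse square of the relative error, which here must be $K^{-1/2}$.
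- *Consensus.* Iterative averaging tolerates changing links [5], and the best rules need order $K^2$ rounds [6]. This order is necessary for smooth rules with one real state per sensor [7]. The linear-time method of [8] requires a fixed graph.

Subquadratic forwarding is possible with persistent links [3] or a central scheduler [9], neither of which we assume. Anonymous dynamic networks with one-bit broadcasts were studied recently in [10, 11]. The transfer rules analyzed in [11] take order $K^3$ rounds on a path.

We obtain the exponent $5/3$ with single bits (Theorem 2.3) and $5/4$ with four short packets per round (Theorem 3.3). To our knowledge, these are the first bounds $K^{2-\Omega(1)}$ for distributed averaging or exact counting with short messages that hold on every fixed sequence of connected graphs. The first also applies in the model of [3], against an oblivious adversary.

The method is to let the data diffuse only as far as a random set of *collectors*, and then to read out the collectors by much faster means. Since the topology does not depend on who the collectors are, they form a good absorbing set for all the graphs simultaneously.

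Several ingredients come from earlier work. Random walks to random centers were used in [12] to save messages. Sum-preserving quantized averaging and shrinking quantizer ranges appear in [13, 14]. The pipeline in Section 3 adds randomly placed decoding relays to the Slide protocol [15], using the offer rule of [6]. The gathering step follows [4].

Two limitations should be kept in mind. Unlike the deterministic quadratic algorithms, our schemes have no guarantee if the topology reacts to the sensors' coins. Also, we do not prove that the exponents are optimal. The evident lower bound, given by a fixed path, is $\Omega(K)$.

## 2. DES WITH ONE BIT PER ROUND

Suppose $K\ge2$ sensors start together and run the same program with private coins. They have no identifiers and know only a number $N\ge K$. The links in round $t$ form a connected undirected graph $G_t$. The sequence $G_1,G_2,\dots$ is fixed in advance and is unknown to the sensors.

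In the *1-bit model*, each sensor broadcasts one bit in round $t$, chosen without knowledge of $G_t$. It then learns how many of its neighbors sent 0 and how many sent 1.

The main task is *summation*: sensor $v$ holds an integer $a_v$ with $|a_v|\le N^\kappa$, where $\kappa$ is a constant, and every sensor must output $\sum_v a_v$.

Write $\ell=\ln N$. "With high probability" (w.h.p.) means with failure probability at most $N^{-\gamma}$, for any prescribed constant $\gamma$. The constant $c$ is sufficiently large in terms of $\gamma$ and $\kappa$, and constants in $O(\cdot)$ depend only on these. All union bounds are over $N^{O(1)}$ events. Each phase uses fresh coins and is analyzed conditionally on the earlier phases, so its starting time and its graphs are fixed. When labels are needed, sensors draw random $O(\ell)$-bit strings, which are distinct w.h.p.

### 2.1. Flooding and Random Collectors

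To *flood* a flag, the sensors that have it send 1, the others send 0, and anyone who hears a 1 acquires it. Fix a sensor $v$ and a flood lasting $j$ rounds. At least $\min(K,j+1)$ sensors could get their flag to $v$: going backward in time, connectivity enlarges this set in every round until it contains everyone. In particular, $K$ rounds compute a global OR.

Floods give a rough size estimate, as in [3].

**Lemma 2.1** *In $O(K\ell)$ rounds, w.h.p. all sensors simultaneously adopt the same integer $n$, with $K\le n<32K$.*

*Proof.* Try $n=4,8,16,\dots$. For each value, perform $\lceil c\ell\rceil$ trials in which every sensor raises a flag with probability $4/n$ and the flags are flooded for $n$ rounds. A sensor that ends with the flag in at most half the trials votes to stop. The vote is flooded for $n$ rounds, and those who receive it adopt $n$.

If $n<K$, each sensor gets the flag in each trial with probability at least $1-e^{-4}$. By Hoeffding's inequality, w.h.p. nobody votes. If $n\ge K$, any vote reaches everyone. If $n\ge16K$, a flag is raised with probability at most $1/4$ per trial, so w.h.p. there is a vote. □

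Both schemes begin with Lemma 2.1 and then set $m=\lceil n^\alpha\rceil$, with $\alpha=1/3$ in this section and $\alpha=5/8$ in the next. Each sensor independently becomes a **collector** with probability

$$p=\min(1,\;c\ell/m). \tag{1}$$

By the Chernoff bound, w.h.p. there are at most $r=\lceil 2c\ell n/m\rceil$ collectors.

If $p=1$, all data are already at collectors, and the claims below about non-collectors are vacuous. If $p<1$, then $m>c\ell$. For large $c$ this forces $m\le n/32<K$, which we use without further comment.

**Lemma 2.2** *Let $\mathcal E$ be a fixed positive semidefinite quadratic form on real functions on some set of sensors. Put $Q(f)=\mathcal E(f)+\|f\|_2^2/m^2$, and suppose that*

$$f(v)^2\le 40\,m\,Q(f)\quad\text{for all } f \text{ and } v. \tag{2}$$

*Then w.h.p. every $f$ that vanishes on the collectors satisfies $\mathcal E(f)\ge\|f\|_2^2/m^2$.*

*Proof.* We use the matrix Chernoff bound [16]: if independent positive semidefinite $d\times d$ matrices have norm at most $\rho$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability at most $d\,e^{-1/(8\rho)}$.

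Assume $p<1$. The random form

$$\widetilde Q(f)=\mathcal E(f)+\frac1{pm^2}\sum_{v\text{ collector}}f(v)^2$$

has mean $Q$. In coordinates where $Q$ is the identity, (2) bounds the norm of each random term by $40/(pm)=40/(c\ell)$. The deterministic term $\mathcal E$ can be split into pieces satisfying the same bound. Hence $\widetilde Q\succeq Q/2$ except with probability $Ke^{-c\ell/320}$. For $f$ vanishing on the collectors, this says $2\mathcal E(f)\ge\mathcal E(f)+\|f\|_2^2/m^2$. □

### 2.2. A 1-bit Summation Scheme

Set

$$m=\lceil n^{1/3}\rceil,\qquad \eta=\frac1{cn\ell},\qquad T=\left\lceil \frac{m^2\ln(4n)}{\eta}\right\rceil .$$

Each sensor keeps a real *balance* $y_v$, initially $a_v$. All sensors keep a common range $R$, initially $N^\kappa$.

- **Drain.** Run stages of $T$ rounds, halving $R$ after each stage, until $R\le1/(8n)$. In every round, sensor $v$ broadcasts the sign of a random variable $\beta_v\in\{-2R,2R\}$. For a collector, $\beta_v$ has mean zero. For any other sensor, its mean is $y_v$ clipped to $[-2R,2R]$. All sensors, including the collectors, then update
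$$y_v\leftarrow y_v+\eta\sum_{u\sim v}(\beta_u-\beta_v). \tag{3}$$
- **Poll.** Each collector forms a fixed-length string consisting of a 1, its label, and its balance rounded to within $1/(8n)$. The network finds the largest string bit by bit. For each position, the contenders holding a 1 flood a flag for $n$ rounds, and contenders holding a 0 drop out if they receive it. Everyone thus learns the winning string. Its owner withdraws, and the procedure repeats until no strings remain.
- **Output** the integer nearest to the sum of the reported balances.

Update (3) needs only the counts of zeros and ones. The two ends of each link make opposite changes, so $\sum_v y_v$ is conserved exactly.

**Theorem 2.3** *In the 1-bit model, for every fixed sequence of connected graphs and all integer inputs with $|a_v|\le N^\kappa$, w.h.p. all sensors output $\sum_v a_v$ and halt within $O(K^{5/3}\log^3N)$ rounds.*

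*Proof.* Let $L_t$ be the Laplacian of $G_t$. Let $W_t$ be the principal submatrix of $I-\eta L_t$ indexed by the non-collectors. Since $\|L_t\|\le K$ and $\eta K\le1$, we have $0\preceq W_t\preceq I$. Also, $W_t$ has nonnegative entries and row sums at most one.

*Step 1: contraction.* Take $\mathcal E(f)=f^TL_tf$ and fix $v$. Among the first $m$ vertices in a breadth-first search from $v$, some $u$ has $f(u)^2\le\|f\|_2^2/m$. Its distance from $v$ is less than $m$. Cauchy–Schwarz along a shortest path gives

$$f(v)^2\le 2m\,\mathcal E(f)+2\|f\|_2^2/m .$$

Thus (2) holds. By Lemma 2.2 and a union bound, w.h.p.

$$\|W_t\|\le1-\eta/m^2 \tag{4}$$

in every round of the drain. Fix a collector set with this property.

*Step 2: quantization noise.* Consider one stage, and number its rounds $1,\dots,T$. Let $\xi_t$ be the vector $\beta$ of round $t$ minus its conditional mean given the past. Define

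$$z_0=0,\qquad z_t=W_tz_{t-1}-\eta\,(L_t\xi_t)\big|_{\text{non-collectors}} .$$

Fix $t$ and a non-collector $v$. Put $g_t=e_v$ and $g_{i-1}=W_ig_i$, and extend these vectors by zero on the collectors. They are deterministic, and

$$z_t(v)=-\eta\sum_{i=1}^t\langle L_ig_i,\xi_i\rangle .$$

Since $W_i^2\preceq W_i$, we have $\|g_{i-1}\|_2^2\le\|g_i\|_2^2-\eta\, g_i^TL_ig_i$. Using $L_i^2\preceq nL_i$ and telescoping,

$$\eta^2\sum_{i=1}^t\|L_ig_i\|_2^2\le\eta n\sum_{i=1}^t\eta\, g_i^TL_ig_i\le\eta n . \tag{5}$$

This bound does not grow with $t$.

The entries of the $\xi_i$, ordered by round and then by sensor, are martingale differences. Each lies conditionally in an interval of length $4R$. By (5) and the Azuma–Hoeffding inequality,

$$P\big(|z_t(v)|>R/4\big)\le2e^{-1/(128\eta n)}=2e^{-c\ell/128}.$$

So w.h.p. $\|z_t\|_\infty\le R/4$ in every round of every stage.

*Step 3: each stage halves the balances.* Let $\mathbf y_t$ be the vector of non-collector balances, and suppose $\|\mathbf y_0\|_\infty\le R$ at the start of the stage. As long as no clipping has occurred, (3) gives

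$$\mathbf y_t=W_t\cdots W_1\mathbf y_0+z_t .$$

The right side has maximum norm at most $5R/4$. By induction, clipping never occurs. By (4),

$$\|\mathbf y_T\|_\infty\le e^{-\eta T/m^2}\sqrt K\,R+R/4\le R/2 .$$

This is the hypothesis for the next stage.

*Step 4: correctness and time.* After the drain, the non-collector balances sum to at most $1/8$ in absolute value. Rounding the collector balances adds at most $1/8$. By conservation, the output is exact.

The drain has $O(\ell)$ stages and takes $O(m^2n\ell^3)$ rounds. A balance changes by at most $4R$ per round, so all balances are $N^{O(1)}$ in magnitude and the strings have $O(\ell)$ bits. Polling therefore takes $O(rn\ell)=O(n^2\ell^2/m)$ rounds. Both terms are $O(K^{5/3}\ell^3)$. □

### 2.3. The Resulting Universal DES

As in [1], let the observations be

$$x_k=\theta+\varepsilon_k,\qquad k=1,\dots,K,$$

where $|\theta|,|\varepsilon_k|\le U$ for a known $U$. The noises have zero mean, are uncorrelated, and have variance $\sigma^2$. Neither $\sigma$ nor their distributions are known.

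The sensors round $x_k$ to a multiple of $\delta=U/(8N^2)$. They compute the sum of the rounded values, and obtain $K$ by summing ones. Each outputs the ratio, clipped to $[-U,U]$. A sensor without a valid result uses 0.

**Theorem 2.4** *In the 1-bit model, after $O(K^{5/3}\log^3N)$ rounds the estimate $\hat\theta$ of every sensor satisfies*

$$E(\hat\theta-\theta)^2\le\frac{\sigma^2}{K}+\frac{U^2}{N^2}.$$

*Proof.* Make the total failure probability at most $1/(8N^2)$. On success, the ratio is within $\delta$ of the sample mean, and clipping cannot increase the error. On failure, the error is at most $2U$. Since $\sigma\le U$, the MSE is at most

$$\Big(\frac{\sigma}{\sqrt K}+\delta\Big)^2+\frac{U^2}{2N^2}\le\frac{\sigma^2}{K}+\frac{U^2}{N^2}.\qquad\square$$

The bound $N$ is unnecessary if the sensors need not halt. They can run the scheme with $N=2,4,8,\dots$, allotting each run its time bound for $K=N$, and always display the last completed estimate. After $O(K^{5/3}\log^3K)$ rounds, that estimate always comes from a run with $N\ge K$. Its MSE is then at most $\sigma^2/K+U^2/K^2$.

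## 3. DES WITH SHORT PACKETS

In the *packet model*, round $t$ consists of four successive exchanges over $G_t$. In each exchange, every sensor broadcasts $O(\log N)$ bits and receives its neighbors' packets. The other assumptions are unchanged. Using random labels, a sensor can now address a particular neighbor within a round.

Throughout this section $m=\lceil n^{5/8}\rceil$, and collectors are chosen by (1). We speed up both the drain and the poll.

### 3.1. Draining by Random Walks

Initially each sensor's balance is its input. In each round, the sensors proceed as follows.

- In the first two exchanges, each sensor learns the labels and degrees $d_u$ of its neighbors, and which of them are collectors or adjacent to collectors.
- In the third exchange, a sensor at distance 2 from the collector set hands its whole balance to a neighbor at distance 1. A sensor $v$ at distance at least 3 hands its whole balance to neighbor $u$ with probability
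$$w_{uv}=\frac1{2\max(d_u,d_v)},$$
and keeps it with the remaining probability.
- In the fourth exchange, each sensor at distance 1 hands its balance to a collector.

Balances that meet are added. The deterministic moves prevent vertices of high degree from slowing the walk.

**Lemma 3.1** *After $\lceil cm^2\ell\rceil$ rounds, w.h.p. every input has reached a collector.*

*Proof.* Fix a round. Let $Z$ consist of the vertices of degree greater than $m$, together with their neighbors. A vertex of degree greater than $m$ has a collector neighbor except with probability $(1-p)^m\le e^{-c\ell}$. So w.h.p. all of $Z$ is within distance 2 of a collector.

Consider the form $\mathcal E(f)=\sum_{\text{edges }uv}w_{uv}(f(u)-f(v))^2$ on functions vanishing on $Z$. We verify (2), using the shortest-path argument familiar from Metropolis walks [17].

Fix $v\notin Z$, and let $S$ be the first $m$ vertices in a breadth-first search from $v$. If $S$ meets $Z$, let $u$ be its first vertex in $Z$. Otherwise, let $u$ minimize $|f|$ on $S$. In both cases $f(u)^2\le\|f\|_2^2/m$.

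Let $v=v_0,\dots,v_j=u$ be a shortest path. Each of its vertices is outside $Z$ or adjacent to a vertex outside $Z$, so each has degree at most $m$. For $i\le j-2$, all neighbors of $v_i$ lie in $S$. Any vertex is adjacent to at most three vertices of a shortest path. Hence

$$\sum_i d_{v_i}\le3m+2m,\qquad \sum_i\frac1{w_{v_iv_{i+1}}}\le20m .$$

Cauchy–Schwarz gives $f(v)^2\le40m\,\mathcal E(f)+2\|f\|_2^2/m$, which implies (2).

By Lemma 2.2, w.h.p. in every round we have $\mathcal E(f)\ge\|f\|_2^2/m^2$ for all $f$ vanishing within distance 2 of the collectors. Fix such a collector set and follow one input. Let $\pi_t(v)$ be the probability that it is held by the non-collector $v$ after round $t$, and let $\pi_t$ be zero on collectors. Then

$$\pi_t=P_t\Pi_t\pi_{t-1}.$$

Here $\Pi_t$ zeroes the coordinates within distance 2 of a collector, and $P_t$ is the symmetric stochastic matrix with entry $w_{uv}$ on each edge and the remaining mass on the diagonal.

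The diagonal of $P_t$ is at least $1/2$, so $0\preceq P_t\preceq I$. For $f=\Pi_t\pi_{t-1}$,

$$\|P_tf\|_2^2\le f^TP_tf=\|f\|_2^2-\mathcal E(f)\le(1-m^{-2})\|f\|_2^2 .$$

The input therefore remains uncollected with probability at most $\sqrt K\,e^{-c\ell/2}$. A union bound over the inputs finishes the proof. □

Polling the collectors one at a time would now give exponent $4/3$ at best. To do better, we read them in batches. Each batch must then be told that it has been counted, which requires broadcasting a long list.

### 3.2. A Pipelined Broadcast

Suppose one sensor, the *source*, has a list of $h^2\le K$ labels, where the integer $h$ is known to all. Flooding the labels separately takes $nh^2$ rounds. The following scheme saves a factor of about $h$.

Each sensor independently becomes a *relay* with probability $\min(1,c\ell/h)$. Call the relays, the collectors and the source *receivers*. A receiver is *informed* once it knows the list.

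Regard the list as the coefficients of a polynomial of degree less than $h^2$ over an agreed prime field of sufficiently large size $N^{O(1)}$. A *share* is a uniformly random field point together with the polynomial's value there. Fewer than $N^{O(1)}$ shares are created, with an exponent independent of the field size, so w.h.p. their points are distinct. Any $h^2$ shares then determine the list.

- An informed receiver has *height* $4h$ and creates a fresh share whenever it needs one. An uninformed receiver has height 0, keeps all shares it accepts, and becomes informed upon accepting $h^2$ of them. Every other sensor keeps a stack of shares, initially empty, and its height is the size of that stack.
- In each round, the sensors announce their heights. Each offers one share to a lowest neighbor, provided that neighbor is lower by at least 2. A stack offers its top share.
- Each sensor that receives offers accepts exactly one, from a highest sender, and announces its choice. Accepted shares are first removed from their senders and then placed at their recipients.

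**Lemma 3.2** *W.h.p. all collectors are informed within $O(nh\ell)$ rounds.*

*Proof.* Fix a spanning tree of each graph, and its closed tour traversing each edge twice. If the relay probability is less than one, then $h>c\ell$, so $h\le\sqrt K\le K-1$. Any $2h$ consecutive positions of the tour then contain at least $h$ distinct sensors. Thus w.h.p. every such window, in every round, contains a relay. This is trivially true if all sensors are relays.

Consequently, while some receiver is uninformed, the current graph has a walk of at most $2h$ steps from an informed receiver to an uninformed one. Along this walk the height goes from $4h$ to 0.

The height intervals of the descending steps cover $[0,4h]$. Steps that descend by exactly 1 cover length at most $2h$. So the steps that descend by at least 2 cover length at least $2h$.

Consider such a step, from height $a$ to height $b$. Its upper endpoint offers a share to a sensor of height at most $b$. That sensor accepts a share from height at least $a$. Hence the height intervals of the accepted transfers also cover length at least $2h$.

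Give each share a *level*: $4h$ at creation, its position from the bottom while in a stack, and 0 at a receiver. A transfer from height $a'$ to height $b'\le a'-2$ lowers the level by at least $a'-b'-1\ge(a'-b')/2$. It changes no other share's level. Thus levels never rise, no stack exceeds $4h$, and the levels fall by at least $h$ in total in each round.

Each share can fall by at most $4h$. So the number of rounds before all receivers are informed is at most four times the number of shares ever accepted from informed receivers. Every such share is in a stack or has been absorbed by a receiver, so their number is at most

$$4hK+h^2\cdot(\text{number of receivers}).$$

W.h.p. there are $O(n\ell/h)$ relays. There are also $O(n\ell/h)$ collectors, because $h\le\sqrt n\le m$. The displayed quantity is therefore $O(nh\ell)$. □

### 3.3. Reading the Collectors in Batches

After the drain, each collector forms a *record* of its label and balance, and is declared *active*. Every sensor starts a running total at zero. Let $j_0$ be the largest integer with $8^{j_0}\le r$. For $h=2^{j_0},2^{j_0-1},\dots,1$, the sensors repeat the following steps.

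- **Gather.** Each active collector starts a new list containing only its own record. All other lists start empty. For $8nh\lceil c\ell\rceil$ rounds, every sensor with a nonempty list broadcasts a uniformly random record from it. Every sensor adds to its list all records that it hears.
- **Elect.** Each sensor with at least $h^2$ records selects exactly $h^2$ of them, and proposes its label together with the sum of their balances. For $n$ rounds, everyone forwards the proposal with the largest label seen. If there is no proposal, the sensors pass to the next $h$. Otherwise, they all add the winning sum to their totals.
- **Notify.** The winner broadcasts the $h^2$ selected labels, using fresh relays and running for the time bound of Lemma 3.2. The collectors named become inactive.

When the loop for $h=1$ ends, the sensors output their totals.

**Theorem 3.3** *In the packet model, for every fixed sequence of connected graphs and all integer inputs with $|a_v|\le N^\kappa$, w.h.p. all sensors output $\sum_v a_v$ and halt within $O(K^{5/4}\log^2N)$ rounds.*

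*Proof.* We first show that if $h\ge2$ and at least $h^3$ collectors are active, then w.h.p. Gather produces a list of size at least $h^2$.

Suppose all lists are shorter than $h^2$ at the start of a round. Fewer than $h^2$ records are known to everyone, so at least $h^3/2$ are not. For each of these, designate a current edge from a sensor that knows the record to one that does not. The record crosses its designated edge with probability at least $1/h^2$. The expected number of designated crossings in the round is thus at least $h/2$.

Each designated crossing creates a different list entry. There are therefore at most $Kh^2$ of them before the round in which some list first reaches size $h^2$. There are at most $K$ more in that round. It follows that the expected time to reach size $h^2$ is at most

$$\frac{K(h^2+1)}{h/2}\le4nh .$$

This bound holds from any state of the lists. By Markov's inequality, each block of $8nh$ rounds succeeds with conditional probability at least $1/2$. This proves the claim.

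By induction, w.h.p. fewer than $8h^3$ collectors are active when the loop for $h$ begins. For the first loop, this follows from $r<8^{j_0+1}$. For each later loop, it follows from the claim applied to the unsuccessful Gather at $2h$.

Each successful repetition retires $h^2$ collectors. So the loop for $h$ has at most $8h+1$ repetitions, each lasting $O(nh\ell)$ rounds. Summing over $h$ gives

$$O(n\ell\,4^{j_0})=O(n\ell\,r^{2/3})=O(n^{5/4}\ell^{5/3}).$$

The drain takes $O(m^2\ell)=O(n^{5/4}\ell)$ rounds, and the time bound follows.

Finally, Lemma 3.2 ensures that no record is counted twice. When $h=1$, every active collector makes a proposal, so the scheme stops only after all records have been counted. By Lemma 3.1, their balances sum to $\sum_v a_v$. □

The same proof as before shows that Theorem 2.4 holds in the packet model after $O(K^{5/4}\log^2N)$ rounds.

## 4. EXTENSION TO INHOMOGENEOUS SENSORS AND VECTOR SOURCES

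Consider the vector model of [1],

$$\mathbf x_k=\mathbf H_k\boldsymbol\theta+\boldsymbol\varepsilon_k,\qquad\boldsymbol\theta\in\mathbb R^s .$$

The noises have zero mean and covariances $\mathbf C_k\succ0$, and are uncorrelated across sensors. Only sensor $k$ knows $(\mathbf H_k,\mathbf C_k)$. Put

$$\mathbf J_k=\mathbf H_k^T\mathbf C_k^{-1}\mathbf H_k,\qquad \mathbf b_k=\mathbf H_k^T\mathbf C_k^{-1}\mathbf x_k,$$

and let $\mathbf J$ and $\mathbf b$ be their sums over $k$. The BLUE is $\bar{\boldsymbol\theta}=\mathbf J^{-1}\mathbf b$, with error covariance $\mathbf J^{-1}$. As in [5], it suffices to compute these two sums.

We assume that $N$ also bounds the dynamic range:

$$s,\ \|\boldsymbol\theta\|,\ \|\mathbf J_k\|,\ \|\mathbf J^{-1}\|\le N,\qquad\|\mathbf b_k\|\le N\ \text{almost surely}. \tag{6}$$

The sensors round the entries of $\mathbf J_k$ and $\mathbf b_k$ to multiples of $\delta=N^{-13}$ and perform $s(s+3)/2$ summations. Each then solves the rounded linear system to get $\hat{\boldsymbol\theta}$. A sensor uses $\mathbf 0$ instead if it has no result, if the system is singular, or if the solution has norm above $2N^3$.

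**Theorem 4.1** *Assume (6) and a fixed sequence of connected graphs. The estimate of every sensor satisfies*

$$E\big[(\hat{\boldsymbol\theta}-\boldsymbol\theta)(\hat{\boldsymbol\theta}-\boldsymbol\theta)^T\big]\preceq\Big(1+\frac1N\Big)\Big(\sum_{k=1}^K\mathbf H_k^T\mathbf C_k^{-1}\mathbf H_k\Big)^{-1}$$

*after $O(s^2K^{5/3}\log^3N)$ rounds in the 1-bit model, and after $O(s^2K^{5/4}\log^2N)$ rounds in the packet model.*

*Proof.* By (6), $\|\bar{\boldsymbol\theta}\|\le N^3$ and $\mathbf J^{-1}\succeq N^{-2}\mathbf I$. If all summations succeed, the rounding errors $\Delta\mathbf J$ and $\Delta\mathbf b$ have norm at most $N^2\delta$. Then $\|(\mathbf J+\Delta\mathbf J)^{-1}\|\le2N$, and

$$\|\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}\|=\big\|(\mathbf J+\Delta\mathbf J)^{-1}(\Delta\mathbf b-\Delta\mathbf J\,\bar{\boldsymbol\theta})\big\|\le4N^6\delta .$$

On failure this distance is at most $3N^3$. Making the total failure probability at most $N^{-18}$, and using $N\ge2$, we get

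$$E\|\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}\|^2\le16N^{-14}+9N^{-12}\le N^{-4}/9 .$$

For any unit vector $\mathbf u$, Minkowski's inequality now gives

$$\big(E\langle\mathbf u,\hat{\boldsymbol\theta}-\boldsymbol\theta\rangle^2\big)^{1/2}\le(\mathbf u^T\mathbf J^{-1}\mathbf u)^{1/2}+\frac1{3N^2}\le\Big(1+\frac1{3N}\Big)(\mathbf u^T\mathbf J^{-1}\mathbf u)^{1/2}.$$

Squaring proves the MSE bound. The time bounds follow from Theorems 2.3 and 3.3. □

The case $s=1$, $\mathbf H_k=1$ is the inhomogeneous environment of [1], in which each sensor knows only its own noise variance.
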